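# On anisotropic annealing problems

Claude

*Autonomous unpublished manuscript*

## 1. *Introduction*

In [4], Chan studied diffusions in $\mathbb R^n$ driven by a $d$-dimensional Brownian motion $W$ through a deterministic $d\times n$ matrix $\epsilon(t)$, whose operator norm decreases to $0$. With a gradient drift, the equation is

$$dY_t=-\nabla U(Y_t)\,dt+\epsilon^T(t)\,dW_t. \tag{1·1}$$

His criterion for almost sure convergence involves the cooling schedule only through the integrals

$$\mathrm I(c):=\int_0^\infty\exp\{-c\|\epsilon(t)\|^{-2}\}\,dt.$$

He conjectured that the value of $c$ which governs tunnelling out of a well is given by its depth $D$, whatever the form of the drift. The model is Hajek's finite-state theorem [8], in which the test for escape is, in this normalization, $\mathrm I(2D)=\infty$.

A badly chosen matrix can prevent tunnelling altogether, for instance if $U$ separates and the noise acts on the wrong coordinate. We ask how near to Hajek's test the *best* anisotropic schedule can come when it is chosen without knowledge of $U$. For non-degenerate potentials we show that a single Brownian motion attains the conjectured constant, but that no uniformly anisotropic schedule attains the test itself. We also find the order of the unavoidable correction, which depends on the smoothness of $U$.

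Throughout, $n\ge2$, the function $\epsilon$ is Borel, and

$$\beta(t):=2\|\epsilon(t)\|^{-2}$$

is finite, right-continuous and non-decreasing, with limit $\infty$. A *potential* is a $C^2$ function $U$ such that

(i) $\|\nabla^2U\|\le\Lambda$ for some constant $\Lambda$;

(ii) $U(y)\to\infty$ and $\liminf|\nabla U(y)|>0$ as $|y|\to\infty$;

(iii) all critical points are non-degenerate, and there are at least two local minima.

Let $\mathcal M$ be the finite set of local minima. For $i\neq j$ in $\mathcal M$, let $H(i,j)$ be the least $h$ for which $i$ and $j$ lie in one component of $\{U\le h\}$. The *well* at $i$ has *depth* $D:=\min_{j\ne i}H(i,j)-U(i)$, and is the component of $\{U<U(i)+D\}$ containing $i$. It is *simple* if it contains no other critical point. Let $D^*\ge0$ be the least number such that each non-global minimum $i$ has $H(i,j)\le U(i)+D^*$ for some global minimum $j$.

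For isotropic noise, convergence to the global minima under logarithmic cooling is treated by Chiang *et al.* [5]. The optimal constant $D^*$ is due to Holley *et al.* [9]; see Fournier and Tardif [6] for $\mathbb R^n$. At fixed $\beta$, the mean time to cross a smooth non-degenerate barrier is asymptotically a constant times $e^{D\beta}$ (Bovier *et al.* [2]). Nectoux [13] has extended this to non-Gibbsian drifts, still with isotropic noise. The closest annealing results with other noises that I know are those of Bras and Pagès [3], for elliptic matrix coefficients, and of Journel and Monmarché [10], for the kinetic equation. In both, the drift is matched to the noise so as to preserve the Gibbs measure. Equation (1·1) has no such property in general.

For real $r\ge2$, let $C^r$ denote the usual local Hölder class, and put

$$\gamma:=\frac1{2r-1},\qquad \mathrm J_r(D,c):=\int_0^\infty\exp\{-D\beta(t)-c\beta(t)^{\gamma}\}\,dt.$$

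Thus $\mathrm J_r(D,0)=\mathrm I(2D)$. Our lower bound concerns schedules which, for some $\kappa\in(0,1]$, satisfy

$$\min_{|w|=1}|\epsilon(t)w|^2\le(1-\kappa)\|\epsilon(t)\|^2\quad\text{for all }t. \tag{1·2}$$

This is automatic when $d<n$.

**THEOREM 1.** *Let $r>2$ be a non-integer, let $\kappa\in(0,1]$, and let $U_0\in C^r$ be a potential with a simple well $G$ of depth $D$. There are a random function $g$, of arbitrarily small $C^r$ norm, and a constant $c>0$ with the following properties. The potential $U=U_0+g$ has the same critical points and heights $H$ as $U_0$, and has $G$ as a well of depth $D$. If a schedule satisfies (1·2) and*

$$\mathrm J_r(D,c)<\infty,$$

*then, for almost every $g$, the process started anywhere in $G$ stays in $G$ for ever with positive probability.*

**THEOREM 2.** *For every $\beta$ there is a deterministic Borel unit vector $v(t)$ such that the schedule $\epsilon=(2/\beta)^{1/2}v^T$, with $d=1$, has the following property. For every $r\ge2$ and every potential $U\in C^r$ there is a constant $C=C(U,r)$ such that, from any starting point,*

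*(a) if a well has depth $D$ and $\mathrm J_r(D,C)=\infty$, then almost surely $Y$ is outside that well at arbitrarily large times;*

*(b) if $\mathrm J_r(D^*,C)=\infty$, then $U(Y_t)\to\min U$ in probability.*

For example, let $r>2$ be a non-integer, let $0<\theta<1$, and suppose that for large $t$

$$D\beta(t)=\log t-(\log t)^\theta .$$

Then $\mathrm I(2D)=\infty$. If $\theta>1/(2r-1)$, one schedule with one Brownian motion escapes from all wells of depth $D$ of all $C^r$ potentials. If $\theta<1/(2r-1)$, every schedule satisfying (1·2) is trapped with positive probability by some such well.

Taking $G$ to be the shallower of two simple wells shows that the exponent in (b) is also best possible. Nor can the exponent be lowered for integer $r$, since Theorem 1 applies with any slightly larger $r$.

Here is a heuristic explanation of the exponent. The cheapest way out of a well is a reversed gradient orbit [7], and the noise must point along it. Describing that direction at scale $\ell$ takes about $1/\ell$ bits, and the remaining error of $\ell^{r-1}$ costs $\beta\ell^{2r-2}$ in the exponent. The two costs balance at $1/\ell=\beta^\gamma$. The same balance occurs in non-parametric estimation (Stone [14]), and the random signs in §3 are borrowed from Assouad's method [1] in that subject.

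## 2. *The basic machinery: Lyapunov functions and gradient orbits*

In what follows $b$ is a large number, and we work at times when $\beta\ge b$. The positive constants $c,C$ may change from line to line. They do not depend on $b$, on the schedule or on the starting time. We write $P_{s,x}$ for the law of the process with $Y_s=x$.

Put $a(t):=\frac b2\epsilon^T(t)\epsilon(t)$, so that $0\le a\le I$. The generator is

$$\mathcal L=-\nabla U\cdot\nabla+b^{-1}\operatorname{tr}(a\nabla^2).$$

Fix a level $R$, and let $\mathcal V$ be the set of critical values. By non-degeneracy and compactness,

$$|\nabla U|^2\ge c\operatorname{dist}(U,\mathcal V)\quad\text{on }\{U\le R\}. \tag{2·1}$$

**LEMMA 1.** *There is a constant $p\ge1$ for which the following holds with $\eta:=8p/b$. Suppose that $\min U\le h$, that $h+4\eta\le h'\le R$, and that $(h,h')$ contains no critical value. Then there is a $C^2$ function $V\ge0$ on $\{U\le h'-\eta\}$ such that*

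$$V\le b^Ce^{b(U-h)},\quad \mathcal LV\le-V+b^C\quad\text{everywhere}, \tag{2·2}$$

$$V\ge b^{-C}e^{b(U-h)},\quad \mathcal LV\le-V\quad\text{where }U\ge h+2\eta. \tag{2·3}$$

*Moreover, for all $x$, all $h'\le R$ and all $L\ge1$,*

$$P_{s,x}\Big(\sup_{s\le t\le s+L}U(Y_t)\ge h'\Big)\le(bL)^Ce^{-b(h'-U(x))}. \tag{2·4}$$

*Proof.* Set

$$\Phi(u):=b(u-h)+p\log\frac{h'-u}{u-h},\qquad\theta:=b-\Phi'.$$

On $[h+\eta,h'-\eta]$ we have $0<\theta\le b/4$ and $|\Phi''|\le\theta^2$. Also $\theta(U)|\nabla U|^2\ge cp$ by (2·1). Hence

$$e^{-\Phi(U)}\mathcal Le^{\Phi(U)}\le\Big\{-(b-\theta)+\frac{(b-\theta)^2+\theta^2}b\Big\}|\nabla U|^2+n\Lambda\le-\frac{cp}2+n\Lambda,$$

which is at most $-1$ if $p$ is large. Let $V$ be $e^{\Phi(U)}$ times a smooth cut-off in $(U-h)/\eta$, equal to $0$ below $1$ and to $1$ above $2$. Where the cut-off varies, every term of $\mathcal LV$ is at most $b^C$. This gives (2·2) and (2·3).

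By optional stopping, the probability of passing from $\{U\le h\}$ to level $h'$ within time $L$ is at most $Lb^Ce^{-b(h'-h)}$. The same bound is trivial if $h'-h<4\eta$. To obtain (2·4), cut $[U(x),h']$ at the critical values and use the strong Markov property. ∎

The same proof applies inside a well, counting only the critical points in its closure. We shall also use the exponential martingale inequality: a continuous martingale started at $0$, with quadratic variation at most $u$, reaches $\pm x$ with probability at most $2e^{-x^2/2u}$.

For critical points, write $z\succeq z'$ if $z=z'$ or a finite chain of orbits of $-\nabla U$ leads from $z$ to $z'$. For a non-empty proper subset $A$ of $\mathcal M$, put $H_A:=\min\{H(i,j):i\in A,\ j\notin A\}$. We need the following standard fact.

**LEMMA 2.** *Every critical point $z$ has $z\succeq i$ for some $i\in\mathcal M$. For each $A$ as above there are $i\in A$, $j\in\mathcal M\setminus A$ and a critical point $z$ with $z\succeq i$, $z\succeq j$ and $U(z)\le H_A$.*

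*Proof.* Let $F_i$ be the closure of the basin of attraction of $i$. These sets are invariant under the flow. They cover $\mathbb R^n$, because the stable manifolds of the other critical points are null.

Let $z\ne i$ be a critical point in $F_i$, and take a small ball about $z$. Orbits in the basin of $i$ which start ever closer to $z$ take ever longer to leave the ball. A limit of their exit points therefore lies on an orbit in $F_i$ which runs from $z$ to a lower critical point. By induction, $z\succeq i$.

Finally, some component of $\{U\le H_A\}$ meets both $A$ and $\mathcal M\setminus A$. It contains a point of $F_i\cap F_j$ for some $i\in A$ and $j\notin A$. Take $z$ to be the limit of the forward orbit of that point. ∎

## 3. *Proof of Theorem 1*

Let $U_0=0$ at the bottom of $G$, and put

$$\Sigma(u):=\{y\in G:|U_0(y)-D/2|\le uD\}.$$

Take a smooth $\chi$ supported in $(-1,1)^n$ and equal to $1$ on $[-\frac12,\frac12]^n$. Let the vectors $\xi_{j,z}$ be independent and uniform on $\{-1,1\}^n$. With $\ell=2^{-j}$, define

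$$g_j(y):=\delta\ell^r\sum_{z\in\mathbb Z^n,\ \ell z\in\Sigma(1/5)}\xi_{j,z}\cdot(y/\ell-z)\,\chi(y/\ell-z),\qquad g:=\sum_{j\ge j_0}g_j.$$

Here $j_0$ is so large that all supports lie in $\Sigma(1/4)$.

The $k$th derivatives of $g_j$ are $O(\delta2^{-j(r-k)})$. Since $r$ is not an integer, $\|g\|_{C^r}=O(\delta)$: to estimate an increment, split the sum where $2^{-j}$ equals its length. Fix $\delta$ so small that $|g|\le D/16$ and that the gradients of $U$ and of every $U-g_j$ are uniformly bounded away from $0$ on $\Sigma(1/4)$. The critical points, the heights and the well are then unchanged, and the constants of §2 are uniform in $g$.

We write $\mathbb E_g$ for expectation over the signs.

**LEMMA 3.** *For each sufficiently small $t_0>0$ there is $c_1>0$ such that, if (1·2) holds, $b$ is large and $\beta(s)\ge b$, then*

$$M_b(s):=\sup_{x\in\Sigma(1/8)}E_{s,x}\,e^{b(U(Y_{s+t_0})-U(x))}$$

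*satisfies $\mathbb E_gM_b(s)\le e^{-c_1b^\gamma}$.*

*Proof.* For a path $\psi$ on $[s,s+t_0]$, put

$$\mathcal E(\psi):=\|(I-a)^{1/2}\nabla U(\psi)\|_{L^2}.$$

By Itô's formula, $e^{b(U(Y_{s+t_0})-U(x))}$ is the exponential martingale of $b\int\epsilon\nabla U\cdot dW$, multiplied by $\exp\{-b\mathcal E(Y)^2+\int\operatorname{tr}(a\nabla^2U)\,dt\}$. Since $\nabla U$ has linear growth, Girsanov's theorem gives, for $t_0\le1$,

$$E_{s,x}\,e^{b(U(Y_{s+t_0})-U(x))}\le e^{n\Lambda}E^Qe^{-b\mathcal E(Y)^2}. \tag{3·1}$$

Under $Q$ we have $dY=(2a-I)\nabla U(Y)\,dt+dZ$, where $Z$ is a martingale with covariance rate $2a/b$.

Choose $j$ with $b^\gamma\le1/\ell<2b^\gamma$, and put $\alpha:=\delta\ell^{r-1}$. Then $b\alpha^2\ge cb^\gamma$, $|\nabla g_j|\le C\alpha$ and $\alpha=o(\ell)$. Let $\hat U:=U-g_j$. For $x_0\in\Sigma(1/8)$, let $\phi$ solve

$$\dot\phi=(2a-I)\nabla\hat U(\phi),\qquad\phi_s=x_0.$$

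This path is independent of $g_j$, and stays in $\Sigma(1/6)$ if $t_0$ is small. We claim that, except with probability $e^{-c/\ell}$ over $g_j$,

$$\mathcal E(\phi)\ge c_0\sqrt{t_0}\,\alpha,\qquad c_0:=(\kappa n^{-1}2^{-n-2})^{1/2}. \tag{3·2}$$

If $\|(I-a)^{1/2}\nabla\hat U(\phi)\|_{L^2}\ge\ell$, this follows from the triangle inequality. Otherwise, for $t<t'$,

$$\hat U(\phi_{t'})-\hat U(\phi_t)=\int_t^{t'}\big\{|\nabla\hat U|^2-2|(I-a)^{1/2}\nabla\hat U|^2\big\}\ge c(t'-t)-2\ell^2.$$

Hence the time $m_z$ which $\phi$ spends in the cell $\ell(z+[-\frac12,\frac12)^n)$ is at most $C\ell$.

Choose a residue class of $z$ modulo $2\mathbb Z^n$ with $\sum m_z\ge2^{-n}t_0$, and condition on the signs outside that class. On the cell of a point $z$ in the class, $\nabla U$ is now a fixed function plus $\alpha\xi_{j,z}$.

By (1·2) there is a measurable unit vector $w(t)$ with $I-a\ge\kappa ww^T$. Some coordinate of $w$ has squared integral at least $m_z/n$ over the time spent in the cell. Reversing the corresponding sign of $\xi_{j,z}$ changes $w\cdot\nabla U(\phi)$ there by at least $2\alpha(m_z/n)^{1/2}$ in $L^2$. So, independently and with probability at least $\frac12$, each cell of the class contributes at least $\kappa\alpha^2m_z/n$ to $\mathcal E(\phi)^2$. By Hoeffding's inequality, such cells carry a quarter of $\sum m_z$, except with probability

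$$\exp\Big\{-\sum m_z\big/(8\max m_z)\Big\}\le e^{-c/\ell}.$$

This proves the claim.

Apply it to each $x_0$ in a $t_0\alpha$-net of $\Sigma(1/8)$ with at most $b^C$ points. If $|x-x_0|\le t_0\alpha$ and $\sup|Z|\le t_0\alpha$, Gronwall's inequality gives $\sup|Y-\phi|\le Ct_0\alpha$, with $C$ independent of $t_0$. When (3·2) holds and $t_0$ is small, it follows that

$$\mathcal E(Y)\ge(c_0-C\Lambda t_0)\sqrt{t_0}\,\alpha\ge\tfrac12c_0\sqrt{t_0}\,\alpha.$$

Also $Q(\sup|Z|>t_0\alpha)\le2ne^{-cb\alpha^2}$. By (3·1), $M_b(s)\le Ce^{-cb^\gamma}$ outside a set of $g$ of probability $b^Ce^{-c/\ell}$. On that set $M_b(s)\le e^{n\Lambda}$. ∎

Let $\tau$ be the first time at which $U(Y)=D-\eta$. Before $\tau$, the process $U(Y)$ has bounded drift and quadratic variation rate $O(1/b)$. We can therefore fix $t_0$ so small that Lemma 3 applies and that $U(Y_{\cdot\wedge\tau})$ oscillates by $D/16$ on a given interval of length $t_0$ with probability at most $e^{-(D+1)b}$.

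The constant in the theorem will be $c_1/4$. For integers $b$, put

$$T_b:=\lceil\exp(Db+\tfrac12c_1b^\gamma)\rceil.$$

If $\beta(T_b)<b$, then $\mathrm J_r(D,c_1/4)\ge e^{c_1b^\gamma/4}$. Hence $\beta(T_b)\ge b$ for all large $b$.

Start the process at time $s=T_b$ in $G_0:=\{y\in G:U\le D/8\}$. Let $q_b$ be the supremum, over starting points in $G_0$, of the probability that $\tau\le T_{b+1}$ or $Y_{T_{b+1}}\notin G_0$.

Use Lemma 1 in $G$ with $(h,h')=(0,D)$. Itô's formula for $e^{t-s}V(Y_t)$ gives

$$E[e^{bU(Y_t)};\,t<\tau]\le b^C\qquad(t\ge s+b^2). \tag{3·3}$$

In particular $P(\tau>T_{b+1},\,Y_{T_{b+1}}\notin G_0)\le e^{-cb}$. By (2·4), $P(\tau\le s+3b^2)\le e^{-cb}$ as well.

Now let $k\ge s+2b^2$ be an integer. If $k<\tau\le k+1$, one of the following occurs.

1. $U(Y)>D/8$ throughout $[k-b^2,k]$. By (2·3) this has probability at most $e^{-b^2+Cb}$.
2. $U(Y_{\cdot\wedge\tau})$ oscillates by $D/16$ on an interval of the grid $t_0\mathbb Z$ which meets $[k-b^2,k+1]$. This has probability at most $Cb^2e^{-(D+1)b}$.
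3. Some grid time $t\in[k-b^2,k+1]$ has $Y_t\in\Sigma(1/8)$ and $t+t_0<\tau\le k+1$.

Indeed, if the first two fail, take the first grid time after a crossing of level $D/2$. For a given $t$, apply (2·4) after time $t+t_0$, then the definition of $M_b(t)$, then (3·3). This bounds the third probability by $b^Ce^{-Db}M_b(t)$.

Summing over $k$ and $t$, and using Lemma 3, we obtain

$$\mathbb E_gq_b\le e^{-cb}+b^CT_{b+1}e^{-Db-c_1b^\gamma}\le e^{-cb}+b^Ce^{-c_1b^\gamma/2}.$$

Thus $\sum q_b<\infty$ for almost every $g$.

For such a $g$, choose $b_0$ so large that $\sum_{b\ge b_0}q_b<1$ and that the gradient flow from $Y_0$ is in the interior of $G_0$ at time $T_{b_0}$. The centred Gaussian process $\int\epsilon^TdW$ is uniformly small on $[0,T_{b_0}]$ with positive probability. On that event $Y$ stays in $G$ and $Y_{T_{b_0}}\in G_0$. The Markov property completes the proof. ∎

## 4. *Construction of the schedule for Theorem 2*

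We use the entropy bound of Kolmogorov and Tikhomirov [11] in the following form. For integers $N\ge m\ge1$ there is a set $\mathcal P_{m,N}$ of at most $e^{C_mN}$ piecewise polynomial maps $[0,1]\to\mathbb R^n$ with this property: if $m-1<s\le m$ and $\|f\|_{C^s}\le1$, then $f$ is uniformly within $C_mN^{-s}$ of a member of $\mathcal P_{m,N}$.

To see that one set serves for all such $s$, round the values $f(k/N)$ to the lattice of mesh $1/\lceil N^s\rceil$, and interpolate locally with degree $m-1$. The mesh and the first $m$ rounded values have polynomially many possibilities in $N$. Each $m$th difference has boundedly many, which gives the count.

A *letter* is a map from $[0,1)$ to the unit sphere of one of two kinds.

- The cyclic letter $v_M$ runs $M$ times through the coordinate vectors, spending equal times on each.
- For $f\in\mathcal P_{m,N}$ there is the letter $f/|f|$, taken to be a fixed unit vector where $f=0$.

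Give these letters the weights $2^{-M-2}$ and $2^{-m-N-2}/|\mathcal P_{m,N}|$ respectively, so that the total is at most $\frac12$. A *word* is a non-empty finite string of letters, and its weight $\mu$ is the product of theirs. List the words as $w_1,w_2,\dots$ in order of decreasing weight. Their total weight is at most $1$, so $j\le1/\mu(w_j)$.

For $k=2^l(2u+1)$, put $j(k):=2^l+(u\bmod2^l)$. Each $j$ occurs in this sequence with period at most $2j^2$. Define $v$ by playing $w_{j(1)},w_{j(2)},\dots$ in succession, cutting a word which begins at time $t$ after $\lceil\beta(t)\rceil$ letters. Then:

$(*)$ *A word $w$ of at most $b$ letters is played in full in every interval of length $(2\mu(w)^{-2}+2)(b+2)$ on which $b\le\beta\le b+1$.*

Now fix a potential $U\in C^r$ and a level $R$. Put $\sigma:=(2/b)^{1/2}$ and $\rho:=4e^\Lambda\sigma$. For $i\in\mathcal M$, let $B_i$ be the closed ball of radius $3\rho$ about $i$. Let $O_i$ be a fixed ball about $i$ such that $U$ is uniformly convex on the concentric ball of twice the radius.

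**LEMMA 4.** *There are constants $q\ge1$ and $C$ such that, for large $b$, there are words of at most $C\log b$ letters and of weight at least $e^{-Cb^\gamma}$ which have the following effects whenever they are played while $b\le\beta\le b+b^{1-q}$.*

*(a) One word takes each point of $\{U\le R\}$ into $\bigcup B_i$ with probability at least $b^{-C}$.*

*(b) If $z\succeq i$ and $z\succeq j$, one word takes each point of $O_i$ into $B_j$ with probability at least $\exp\{-b(U(z)-U(i))-Cb^\gamma\}$.*

*Proof.* Suppose first that $\beta\equiv b$, so that $dY=-\nabla U\,dt+\sigma v\,dW$. Consider one letter, played on $[0,1]$. Let $\psi$ be a path from $Y_0=x$, and put $u:=\dot\psi+\nabla U(\psi)$.

Given a bounded deterministic scalar function $\zeta$, let $Q$ be the measure under which $\tilde W:=W-\int\zeta/\sigma\,dt$ is a Brownian motion. By Doob's inequality, the event $\Gamma:=\{\sup|\int v\,d\tilde W|\le2\}$ has $Q(\Gamma)\ge\frac34$. On $\Gamma$, Gronwall's inequality gives

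$$\sup|Y-\psi|\le\tfrac12\rho+e^\Lambda\sup_t\Big|\int_0^t(\zeta v-u)\Big|. \tag{4·1}$$

*Descending.* Let $K_0\ge1+e^\Lambda$ be a constant. Suppose that $\dot\phi=-\nabla U(\phi)$ and $|x-\phi_0|\le K_0\rho$. Take $\psi_t=\phi_t+(1-t)(x-\phi_0)$, so that $|u|\le(1+\Lambda)K_0\rho$.

With the letter $v_M$, choose $\zeta$ so that $\zeta v$ and $u$ have the same integral over each cycle. This is possible with $|\zeta|\le n\sup|u|$. If $M$ is a large constant, the right side of (4·1) is at most $\rho$. Since $E(dQ/dP)^2=\exp\int\zeta^2/\sigma^2\le C$, the Cauchy–Schwarz inequality gives $P(\Gamma)\ge c$. Thus one fixed letter $v_M$ achieves

$$P\big(|Y_1-\phi_1|\le\rho,\ \sup|Y-\phi|\le(K_0+1)\rho\big)\ge c \tag{4·2}$$

for all such $\phi$ and $x$, including constant $\phi$.

Fix one orbit for each pair of critical points joined by an orbit. For some $\lambda>0$, these orbits approach their ends at rate $O(e^{-\lambda|t|})$. Put $T:=\lfloor(2\lambda)^{-1}\log b\rfloor$. At times $\pm T$ they are within $C\rho$ of their ends. If $K_0$ is large, $2T+1$ applications of (4·2) take the process from within $\rho$ of the upper end to within $\rho$ of the lower end, with probability at least $b^{-C}$.

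Along any orbit in $\{U\le R\}$, at distance more than $\rho$ from the critical points, $U$ decreases at rate at least $c\max\{\operatorname{dist}(U,\mathcal V),1/b\}$. So the orbit comes within $\rho$ of a critical point in time $C\log b$, and is within $e^\Lambda\rho$ of it at the next integer time. Use (4·2) to follow the orbit that far, to descend to a minimum as in Lemma 2, and to wait there. This proves (a) for constant $\beta$, with final distance at most $\rho$ and with a word consisting only of copies of $v_M$.

*Ascending.* Let $\phi$ be one of the fixed orbits reversed, so that $\dot\phi=\nabla U(\phi)$, running from $z_-$ to $z_+$. For $|k|\le T$ put

$$\alpha_k:=e^{-\lambda|k|},\qquad N_k:=(b\alpha_k^2)^\gamma\ge1,\qquad\rho_k:=\rho N_k^{1/2}.$$

Then

$$b\rho_k^2\asymp N_k,\qquad\alpha_k/\rho_k\asymp N_k^{r-1},\qquad\rho_{k+1}\asymp\rho_k,\qquad\sum N_k\le Cb^\gamma. \tag{4·3}$$

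Suppose that $|x-\phi_k|\le K_0\rho_k$, and take $\psi_t=\phi_{k+t}+(1-t)(x-\phi_k)$. Then $|u-2\nabla U(\psi)|\le C\rho_k$. The linear equation $\ddot\phi=\nabla^2U(\phi)\dot\phi$ gives $\|\dot\psi\|_{C^{r-1}}\le C\alpha_k$. Since $|\nabla U(\psi)|\le C\alpha_k$ and its derivative is $\nabla^2U(\psi)\dot\psi$, also $\|u\|_{C^{r-1}}\le C\alpha_k$.

Take $m=\lceil r-1\rceil$ and $N=\lceil CN_k\rceil$. By (4·3), some positive multiple of a member of $\mathcal P_{m,N}$ is within $\frac12e^{-\Lambda}\rho_{k+1}$ of $u$. Write it as $\zeta v$, where $v$ is a letter. On $\Gamma$ we have $\sup|Y-\psi|\le\rho_{k+1}$, and hence $\Delta:=2\nabla U(Y)-\zeta v$ satisfies $|\Delta|\le C\rho_k$.

Itô's formula gives the identity

$$e^{b(U(Y_1)-U(x))}\frac{dP}{dQ}=\exp\Big\{\frac1\sigma\int_0^1\Delta\cdot v\,d\tilde W-\frac b4\int_0^1|\Delta|^2dt+\int_0^1v^T\nabla^2U\,v\,dt\Big\}.$$

On $\Gamma$ we may replace $\Delta$ by $\Delta1_{\{|\Delta|\le C\rho_k\}}$. The first term then has variance at most $CN_k$, so it exceeds $-CN_k$ with $Q$-probability at least $\frac34$. Consequently

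$$E\big[e^{b(U(Y_1)-U(x))};\ |Y_1-\phi_{k+1}|\le\rho_{k+1}\big]\ge e^{-CN_k}. \tag{4·4}$$

The letter depends on $x$, but it comes from a set of at most $e^{CN_k}$ letters which does not. If we choose uniformly from that set, (4·4) holds on average for every permitted $x$, with a larger $C$.

Make these choices independently for $-T\le k<T$, and multiply the estimates using the Markov property. The path begins and ends within $C\rho$ of critical points, where $bU$ differs from its critical value by $O(1)$. Append one letter $v_M$. The averaged probability of passing from within $\rho$ of $z_-$ to within $\rho$ of $z_+$ is then at least

$$\exp\{-b(U(z_+)-U(z_-))-Cb^\gamma\}.$$

*Choosing one word.* Start exactly at $i$. Play $\lceil C'\log b\rceil$ copies of $v_M$, requiring the process to stay within $(K_0+1)\rho$ of $i$. Then ascend to $z$ and descend to within $\rho$ of $j$. Some realization of the random letters does at least as well as the average. Fix it; by (4·3) it has the required weight.

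Drive a second solution, started anywhere in $O_i$, by the same noise. On the successful event, convexity makes the two solutions approach each other exponentially during the initial copies of $v_M$. Afterwards their distance grows by a factor at most $b^C$, with $C$ independent of $C'$. For large $C'$, the second solution therefore ends within $2\rho$ of $j$.

Finally, suppose only that $b\le\beta\le b+b^{1-q}$. This changes the noise term by $\int((2/\beta)^{1/2}-\sigma)v\,dW$. Over the word, this martingale stays below $b^{3-q}$ in modulus, except with probability $e^{-b^2}$. For large $q$, Gronwall's inequality shows that the endpoint moves by at most $\rho$. This proves both parts. ∎

## 5. *Proof of Theorem 2*

Let $\min U=0$. Choose $R_0$ so that $R_0-1$ exceeds all critical values and all $H(i,j)$, and take $R=2R_0+2$. We have

$$\mathcal Le^{bU/2}\le\big(-\tfrac b4|\nabla U|^2+n\Lambda\big)e^{bU/2}\le-e^{bU/2}+Ce^{b(R_0-1)/2}.$$

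Hence, if $\beta(s)\ge b$,

$$P_{s,x}(U(Y_t)>R_0)\le e^{-(t-s)}e^{b(U(x)-R_0)/2}+Ce^{-b/2}. \tag{5·1}$$

In particular $P(U(Y_t)>R_0)\to0$ as $t\to\infty$.

Put $b_m:=m^{1/q}$, and call $\{t:b_m\le\beta(t)<b_{m+1}\}=[s_m,s_{m+1})$ the $m$th *epoch*. Lemma 4 applies there with $b=b_m$. Since $\sum_m\exp(-b_m^\gamma)<\infty$, for any $C$ we have

$$\mathrm J_r(D,C+1)=\infty\ \Longrightarrow\ s_{m+1}-s_m>\exp(Db_m+Cb_m^\gamma)\ \text{ infinitely often}. \tag{5·2}$$

*Reduction to finitely many states.* Work in one epoch, starting at $(s,x)$ with $U(x)\le R_0$. By $(*)$, we can take $L=e^{Cb^\gamma}$ so that every interval of length $L/2$ in the epoch contains at least $e^{b^\gamma}$ disjoint copies of each word of Lemma 4.

Put $t_k:=s+kL$, and let $\tau_k$ be the first time from $t_k$ onwards at which $Y\in\bigcup B_i$. Set $X_k:=i$ if $Y_{\tau_k}\in B_i$ and $\tau_l\le t_l+L/2$ for all $l\le k$. Otherwise set $X_k:=\dagger$. We consider only $k\le e^{R_0b}$ with $t_{k+1}\le s_{m+1}$.

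By (2·4), the chance of climbing from $\{U\le R_0\}$ to level $R$ within time $2L$ is at most $(2bL)^Ce^{-(R_0+2)b}$. While $U\le R$, each copy of the word in Lemma 4(a) has chance at least $b^{-C}$ of success. Summing over the steps gives

$$P(X_k=\dagger)\le e^{-b}. \tag{5·3}$$

There is $K=e^{Cb^\gamma}$ such that, on $\{X_k=i\}$,

$$P(X_{k+1}\in A\mid\mathcal F_{\tau_k})\le K\max_{j\in A}e^{-b(H(i,j)-U(i))}\qquad(i\notin A\subset\mathcal M), \tag{5·4}$$

$$P(X_{k+1}\in\{j,\dagger\}\mid\mathcal F_{\tau_k})\ge K^{-1}e^{-b(U(z)-U(i))}\qquad(z\succeq i,\ z\succeq j). \tag{5·5}$$

The first follows from (2·4), because a path from $B_i$ to $B_j$ must reach level $H(i,j)$. For the second, pick a copy of the word of Lemma 4(b) in $[t_k+L/2,t_{k+1}]$. By (2·4), the process stays in $O_i$ until that word begins with probability at least $\frac12$. After a success, it stays in $O_j$ for time $L$ with probability at least $\frac12$.

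*Proof of (a).* Let the well be at $i$. By Lemma 2 with $A=\{i\}$ and (5·5), each step leaves $i$ with conditional probability at least $K^{-1}e^{-Db}$. Take $\lceil bKe^{Db}\rceil$ steps and use (5·3). With probability at least $1-2e^{-b}$, the process visits some $B_j$ with $j\ne i$, and this ball lies outside the well. The time needed is at most $\exp(Db+Cb^\gamma)$. By (5·2) infinitely many epochs are long enough, and (a) follows from (5·1). ∎

*Proof of (b).* The sequence $X$ need not be Markov, and its transition probabilities are known only within the unbounded factor $K$. Markov chains known within constant factors were treated by Tsitsiklis [15]. Here we adapt the concave majorants of Lovász and Simonovits [12].

Let $\mathcal N$ be the set of non-global minima, and put $\nu:=|\mathcal M|$. Write

$$\pi(A):=\sum_{i\in A}e^{-bU(i)},\qquad p_k(A):=P(X_k\in A).$$

Let $f$ be the concave piecewise linear function with $f(0)=0$ whose corners are the numbers $\pi(A)$, $\emptyset\ne A\subseteq\mathcal N$, whose slope is divided by $\Theta:=2\nu K^2$ at each corner, and whose last slope is $1$. Then $y\le f(y)\le\Theta^{2^\nu}y$.

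Suppose that $M\ge1$ and that

$$p_k(A)\le Mf(\pi(A))\quad\text{for all }A\subseteq\mathcal N. \tag{5·6}$$

Fix a non-empty $A\subseteq\mathcal N$, put $c_A:=e^{-bH_A}$, and take $i\in A$ from Lemma 2. By (5·5), the chance of leaving $A$ from $i$ is at least $u:=K^{-1}c_A/\pi(i)$. For $j\notin A$, let $u_j$ be the bound in (5·4) on the chance of entering $A$ from $j$, so that $u_j\pi(j)\le Kc_A$. All of $u$ and the $u_j$ tend to $0$ as $b\to\infty$. With sums over $j\in\mathcal N\setminus A$, we have

$$p_{k+1}(A)\le\Big(1-u-\sum u_j\Big)p_k(A)+u\,p_k(A\setminus\{i\})+\sum u_j\,p_k(A\cup\{j\})+(\nu-|\mathcal N|)Kc_A.$$

The last term accounts for the global minima. All the coefficients are non-negative.

Let $f'_+\ge1$ be the slope to the right of $\pi(A)$. By (5·6) and concavity,

$$p_{k+1}(A)\le M\{f(\pi(A))-K^{-1}c_A\Theta f'_++\nu Kc_Af'_+\}\le M\{f(\pi(A))-c_A\}.$$

Since $H_A\le\min_AU+D^*$, we have $c_A\ge\omega f(\pi(A))$, where $\omega:=\nu^{-1}\Theta^{-2^\nu}e^{-D^*b}$. So (5·6) holds at step $k+1$ with $M$ replaced by $\max\{1,(1-\omega)M\}$.

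Initially $M=e^{R_0b}$ will do. For $k\ge R_0b/\omega$ we therefore have

$$p_k(\mathcal N)\le f(\pi(\mathcal N))\le e^{-cb}. \tag{5·7}$$

The same argument applies to $P(X_k\in A,\,X_0\notin\mathcal N)$, with $M=1$ from the start. For these probabilities (5·7) holds at every step.

Choose $S:=\exp(D^*b+Cb^\gamma)\ge(R_0b/\omega+2)L$. Fix $h>0$ with $4h$ below every positive critical value; from now on $c$ may depend on $h$. We claim that, for $s\le t$ in the closure of the epoch,

$$P_{s,x}(U(Y_t)>2h)\le e^{-cb} \tag{5·8}$$

in each of two cases:

(I) $U(x)\le R_0$ and $t-s=S$;

(II) $U(x)\le h$.

In case (I), take $k=\lfloor(t-s)/L\rfloor-1$. By (5·3) and (5·7), $X_k$ is a global minimum except with probability $e^{-cb}$. Then (2·4) covers the time from $\tau_k$ to $t$.

In case (II), if $t-s<L$, use (2·4) directly. If $L\le t-s\le S$, then $P(X_0\in\mathcal N)\le e^{-cb}$ by (2·4), and we argue as in (I) with the second form of (5·7). If $t-s>S$, apply (5·1) at time $t-S$ and then (I).

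It remains to join the epochs. By (5·2), there are arbitrarily large $m$ for which the $m$th epoch is longer than its $S$. Put $\theta_0:=s_m+S$. By (5·1) and case (I) with $h/2$, we have $P(U(Y_{\theta_0})\le h)\to1$ along these $m$.

On that event, let $\theta_{l+1}$ be the first time at which $U(Y)\le h$, from the end of the epoch containing $\theta_l$ onwards. Fix $t\ge\theta_0$, and suppose that $U(Y_t)>3h$. Take $l$ with $\theta_l\le t<\theta_{l+1}$, and let $\theta_l$ lie in epoch $m'$. There are two possibilities.

1. $U(Y)>2h$ at time $t\wedge s_{m'+1}$.
2. $U(Y)\le2h$ at time $s_{m'+1}$, and it then reaches $3h$ before entering $[0,h]$.

Each epoch contains at most one $\theta_l$. For given $m'$, the first possibility has probability at most $e^{-cb_{m'}}$ by case (II). So has the second, by Lemma 1 on the interval $(0,4h)$ and optional stopping. Hence

$$\sup_{t\ge\theta_0}P(U(Y_t)>3h)\le P(U(Y_{\theta_0})>h)+2\sum_{m'\ge m}e^{-cb_{m'}}.$$

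The right side tends to $0$ along the chosen $m$. Since $h$ is arbitrarily small, (b) follows. ∎

## 6. *Some concluding remarks*

Hajek's test fails under (1·2) even for $C^\infty$ potentials. Take $U_0$ smooth, and in §3 replace the amplitude $\delta\ell^r$ by $\delta\ell2^{-j^2}$, so that $g$ is smooth. In Lemma 3 take $j=\lfloor\frac12(\log_2b)^{1/2}\rfloor$ and $\alpha=\delta2^{-j^2}$. Then $b\alpha^2\ge\delta^2b^{1/2}$, and the same proof gives the bound $\exp(-c2^j)$, which decays faster than any power of $b$. With $T_b=\lceil e^{Db}\rceil$, we obtain trapping when $\beta(t)=D^{-1}\log t$ for large $t$, although $\mathrm I(2D)=\infty$.

The law of $g$ does not depend on the schedule, although the exceptional null set may. By Fubini's theorem, choosing the direction of the noise at random, independently of $g$ and $W$, does not avoid the correction.

Our constants $c$ and $C$ do not match, and we have not found the best coefficient of $\beta^\gamma$. Nor have we treated degenerate critical points or, in Theorem 1, wells which contain further critical points.
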